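\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}
\newcommand{\mask}{\mathsf M}
\newcommand{\pdata}{p_{\mathrm{data}}}
\newcommand{\SEPO}{\texttt{SEPO}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{asm}[thm]{Assumption}
\newtheorem{rmk}[thm]{Remark}

\title{Tight Worst-Case Bounds on Score Error Amplification\\ in Discrete Diffusion Correctors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discrete diffusion samples are often refined by a corrector, a Markov chain that noises and denoises tokens at a fixed noise level. The gradient flow variant of the fine-tuning algorithm \SEPO{} relies on the limit of this chain. We determine how far the continuous-time corrector can drift when every learned ratio is within a factor $e^{\pm\delta}$ of the truth, $\delta\le1$. Consider masked or uniform noise of fixed level $p\in(0,1)$, a large sequence length $n$, and a time $\tau\ge1$. In the worst case over data, scores and vocabularies, the total variation error is
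\[
\Theta_p\big(\min\{1,\ \delta\sqrt{n\tau},\ \delta p^{-n/2}\}\big).
\]
For each fixed vocabulary, even a binary one, a score error exponentially small in $n$ can move the limit almost entirely off its target. We also show that the $\mathcal O(\delta)$ bound on the gradient bias of \SEPO{} does not extend to the reward at this limit, where the bias can be of order $\delta p^{-n/2}$ for large vocabularies.
\end{abstract}

\section{Introduction}

Discrete diffusion models generate sequences from a learned concrete score, which estimates probability ratios between sequences that differ in one token \cite{campbell,lou}. Zekri and Boull\'e \cite{sepo} use this score to build a policy gradient method, Score Entropy Policy Optimization (\SEPO). They assume that the learned log-ratios and their parameter gradients are uniformly accurate to within $\delta$. They then bound the bias of the gradient by $\mathcal O(\delta)$, with no explicit dependence on the sequence length \cite[Theorems~3.1 and~3.2]{sepo}.

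Their best DNA results come from a second variant, which adds corrector steps. Its analysis runs the corrector over an infinite horizon, and the convergence proof treats the target as the stationary law of the learned corrector \cite[Sections~3.3 and~3.4]{sepo}. That identification holds for an exact score. It is natural to try to join the two halves of the theory, and to show that a uniformly $\delta$-accurate score keeps the stationary law within $\mathrm{poly}(n)\,\delta$ of the target.

We show that this is impossible, and we find the best bound that does hold. Our examples have no region of large score error and no discretization error, and the chain starts exactly at its target.

\paragraph{Main contributions.}
All results hold for both masked and uniform noise, at a fixed level $p\in(0,1)$ and for $n$ large enough.
\begin{enumerate}[leftmargin=*,label={\arabic*)}]
\item We determine the worst-case error of the corrector \textbf{at every time} $\tau\in[1,\infty]$, up to a factor depending only on $p$. It grows like $\delta\sqrt{n\tau}$ and saturates at $\min\{1,\delta p^{-n/2}\}$. The worst case ranges over vocabulary sizes (Theorem~\ref{thm:sharp}).
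\item For \textbf{every fixed vocabulary}, we show that an exponentially small score error can raise the expected value of a reward from nearly $0$ to nearly $1$. Our exponent tends to the optimal value $\frac12\log(1/p)$ as the vocabulary grows (Theorem~\ref{thm:fixed}).
\item At a parameter where the score is exact and its log-gradient is $\delta$-accurate, we show that passing to the limit of the corrector changes the \textbf{policy gradient} by $\Theta_p(R_{\max}\delta p^{-n/2})$, again in the worst case over vocabularies (Corollary~\ref{cor:grad}).
\end{enumerate}

\section{Background and preliminaries}

\subsection{Related works}

\paragraph{Correctors for discrete diffusion.}
The corrector studied here is due to Campbell et al.~\cite{campbell}. Other correctors are developed in \cite{zhao,gibbs}. Liang et al.~\cite{sharpmasked} prove bounds that are tight in the score error for masked samplers without a corrector. Sana et al.~\cite{sana} observe that the conditionals of trained masked language models are not compatible with any joint law. Such incompatibility is necessary for the exponential amplification that we exhibit (Remark~\ref{rmk:compare}).

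\paragraph{Markov chains with inexact scores.}
Koehler, Lee and Vuong \cite{klv} show that the KL error of Langevin and Glauber dynamics, started at equilibrium, grows at most linearly in time. Bounds that are uniform in time are known for Langevin dynamics under functional inequalities \cite{llt,yw}. Our upper bound follows these arguments. It also uses a Poincar\'e inequality for mixtures in the spirit of \cite{ccn}, in which we gain a factor $n$ from the product structure. The matching lower bounds are our main contribution.

The closest negative results are those of Lee, Lu and Tan \cite[Theorem~D.1]{llt} and Cao et al.~\cite{cao}. They show that Langevin dynamics can fail with a score that is accurate \emph{on average}, by placing a large error in a region of small probability. The uniform assumption of \cite{sepo} excludes that mechanism.

\paragraph{Sensitivity of stationary laws.}
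Relative errors $\delta$ in the rates of a chain on $d$ states change its stationary law by a factor at most $e^{\mathcal O(d\delta)}$ \cite{ocinneide}. Owen and Horowitz \cite{owen} construct kinetic schemes on $n$ binding sites whose sensitivity is exponential in $n$. They are free to design the rates. In our setting, the unperturbed rates must come from a data law that has been smoothed by a constant amount of noise.

\paragraph{Gray codes.}
Our second example is a random Gray code that can be decoded after noise, an object studied in \cite{lolck,guruswami}. We analyze it with Gallager's bound \cite{gallager}. Its exponent comes from the usual balance between quantization and decoding errors in the transmission of a real parameter \cite{merhav}.

\subsection{Discrete diffusion}

\paragraph{Forward process.}
Let $Z\sim\pdata$ be a sequence in $[m]^n$, with $m\ge2$. The forward process replaces each token, at rate one, by a draw from a law $\nu$. For \emph{masked noise}, $\nu$ is the point mass at an extra token $\mask$. For \emph{uniform noise}, $\nu$ is uniform on $[m]$. At noise level $p$, the noised sequence $Y$ is obtained by passing the tokens independently through the channel
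\[
W(b\mid a)=(1-p)\mathbf 1\{b=a\}+p\,\nu(b).
\]
We write $\pi$ for the law of $Y$ and $\cX$ for its support. For $x,y\in\cX$ that differ in exactly one position, the concrete score is $s(x)_y=\pi(y)/\pi(x)$.

\paragraph{Corrector.}
The corrector is the sum of the forward and backward rate matrices. With a learned score $\hat s$, it jumps from $x$ to a state $y$ that differs only at position $i$ with rate
\begin{equation}\label{eq:rates}
\nu(y_i)+\nu(x_i)\,\hat s(x)_y .
\end{equation}
This is the matrix $Q^{c,\theta}$ of \cite{sepo}, with time scaled so that each token is noised at rate one. When $\hat s=s$, the chain is reversible with respect to $\pi$. We let $q_\tau$ be the law of the chain \eqref{eq:rates} at time $\tau$, started from $q_0=\pi$.

\paragraph{Masked diffusion models.}
For masked noise, we call $\hat s$ \emph{normalized} if, at each masked position of each state, the unmasking rates sum to $(1-p)/p$. The exact score is normalized, as is the score of any network that outputs a probability vector per position. All our masked examples have this property.

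\section{Main results}

\subsection{Error of the corrector}

We use the log-ratio condition of \cite[Assumption~3.2]{sepo}.

\begin{asm}[$\delta$-accuracy]\label{asm}
For some $\delta\in(0,1]$, we have $e^{-\delta}s(x)_y\le\hat s(x)_y\le e^{\delta}s(x)_y$ for all ratios that appear in \eqref{eq:rates}.
\end{asm}

Under this assumption the corrector is irreducible on $\cX$. We denote its stationary law by $q_\infty$.

\begin{thm}[Worst-case error]\label{thm:sharp}
Consider masked or uniform noise, and let $p\in(0,1)$, $\delta\in(0,1]$ and $\tau\in[1,\infty]$.
\begin{enumerate}[label=(\roman*)]
\item For all $n$, $m$, $\pdata$ and every $\delta$-accurate score,
\[
\TV(q_\tau,\pi)\le\frac{7\,\delta}{\sqrt{p(1-p)}}\,\min\{\sqrt{n\tau},\,p^{-n/2}\}.
\]
\item There is $c_p>0$, depending only on $p$, with the following property. If $p^n\le10^{-3}$ and $m$ is large enough in terms of $(n,p,\tau)$, then some $\pdata$ and some $\delta$-accurate score satisfy
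\[
\TV(q_\tau,\pi)\ge c_p\min\{1,\,\delta\sqrt{n\tau},\,\delta p^{-n/2}\}.
\]
For masked noise the score is normalized, and $m\ge1+\big\lceil\frac{200}{1-p}\sqrt{\tau/n}\,\big\rceil$ suffices when $\tau<\infty$.
\end{enumerate}
\end{thm}

The term $\delta\sqrt{n\tau}$ is what one obtains by comparing entire trajectories, which ignores the pull of the corrector towards $\pi$. By part (ii), this pull gives no worst-case improvement before time $p^{-n}/n$. Unless $\delta=\mathcal O_p(p^{n/2})$, a general guarantee of small error therefore requires stopping the corrector by time $\mathcal O_p(1+1/(n\delta^2))$.

\begin{rmk}\label{rmk:compare}
Exponential amplification requires a score that is not the score of any law. If $\hat s$ is the exact score of a law $\tilde\pi$ on $\cX$, then $q_\infty=\tilde\pi$. Any two states are at most $2n$ moves apart, so $\tilde\pi\ge e^{-2n\delta}\pi$ and $\TV(q_\infty,\pi)\le2n\delta$.
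\end{rmk}

\subsection{Fixed vocabularies}

At $\tau=\infty$, the example behind Theorem~\ref{thm:sharp} has an exponentially large vocabulary. We now fix $m$. Define
\[
E_0(\rho)=-\log\sum_b\Big(\frac1m\sum_{a\in[m]}W(b\mid a)^{\frac1{1+\rho}}\Big)^{1+\rho},
\qquad
\kappa=\max_{0\le\rho\le1}\frac{E_0(\rho)}{2+\rho}.
\]
For masked noise, $E_0(\rho)=-\log\big(p+(1-p)m^{-\rho}\big)$.

\begin{thm}[Fixed vocabulary]\label{thm:fixed}
Consider masked or uniform noise, and let $m\ge2$ and $p,\varepsilon\in(0,1)$. Then $\kappa>0$, and $\kappa\to\frac12\log(1/p)$ as $m\to\infty$. There is $C=C(p,\varepsilon)$ such that, whenever $Cn^3e^{-\kappa n}\le\delta\le1$, some $\pdata$, some $\delta$-accurate score and some reward $R:\cX\to[0,1]$ satisfy
\[
\E_\pi R\le\varepsilon
\qquad\text{and}\qquad
\E_{q_\tau}R\ge1-\varepsilon\quad\text{for all }\tau\in[Cn^7/\delta^2,\infty].
\]
For masked noise the score is normalized. The same two inequalities hold, for a reward $[m]^n\to[0,1]$, after samples from $\pi$ and $q_\tau$ are denoised with the exact posterior of $Z$ given $Y$.
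\end{thm}

Thus an inverse polynomial score error can cause almost complete failure in polynomial time, and exact denoising afterwards does not repair it.

Let $\delta^\star$ be the supremum of the $\delta\le1$ that guarantee $\TV(q_\infty,\pi)\le1/2$ for all data on $[m]^n$ and all $\delta$-accurate scores. The two theorems give
\begin{equation}\label{eq:tolerance}
\tfrac1{14}\sqrt{p(1-p)}\;p^{n/2}\le\delta^\star\le C(p,\tfrac15)\,n^3e^{-\kappa n}.
\end{equation}
The two exponents agree in the limit $m\to\infty$.

\subsection{Policy gradients}

Let $(p_\theta)$ be a $C^1$ family of data laws with a common support, with noised laws $\pi_\theta$ and exact scores $s_\theta$. Write the learned score as $\hat s_\theta=s_\theta e^{\xi_\theta}$, where $\xi_\theta(x,y)$ is $C^1$ in $\theta$. Let $q_\infty^\theta$ be the limit of its corrector. For a reward with $|R|\le R_{\max}$, set
\[
J(\theta)=\E_{\pi_\theta}R,\qquad J^c(\theta)=\E_{q^\theta_\infty}R .
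\]

\begin{cor}[Gradient at the limit of the corrector]\label{cor:grad}
Let $\delta\in(0,1]$. If $\xi_{\theta_0}=0$ and $\|\nabla_\theta\xi_{\theta_0}(x,y)\|\le\delta$ for all $x,y$, then
\[
\|\nabla J^c(\theta_0)-\nabla J(\theta_0)\|\le\frac{14}{\sqrt{p(1-p)}}\,R_{\max}\,\delta\,p^{-n/2}.
\]
Conversely, let $p^n\le10^{-3}$ and let $m$ be large enough. There is a reward with $|R|\le1$ and a one-parameter family with $p_\theta$ constant, $\xi_0=0$, and $|\xi_\theta|,|\partial_\theta\xi_\theta|\le\delta$ for all $\theta$, such that $J'(0)=0$ and $(J^c)'(0)\ge c_p\,\delta\,p^{-n/2}$.
\end{cor}

The estimator of \cite[Theorem~3.1]{sepo} is $\sum_x\pi_\theta(x)R(x)\sum_{y\ne x}\pi_\theta(y)\nabla_\theta\log\hat s_\theta(x)_y$. In our example, with the ratios between non-neighbors left exact, its size is at most $\delta$. As an estimator for the objective $J^c$, its bias is therefore of order $\delta p^{-n/2}$ for large $n$. This is consistent with that theorem, which concerns $J$.

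\section{Examples}\label{sec:examples}

Both examples hide a uniform variable $U\in[0,1]$ in the data. Informally, the exact corrector makes $U$ diffuse slowly, and a small score error adds a drift. The drift accumulates for as long as the chain remembers $U$. Memory is lost when all tokens are corrupted at once, which happens at a rate of order $np^n$.

\paragraph{Latent paths.}
Given $U=u$, let the tokens $Z_i$ be independent, with laws $\gamma_{u,i}$ that are continuous and piecewise linear in $u$. We say that $\pdata$ is a \emph{latent path of length $\Lambda$} if, for all $z$ and $i$,
\begin{equation}\label{eq:length}
\int_0^1|\partial_u\gamma_{u,i}(z_i)|\prod_{j\ne i}\gamma_{u,j}(z_j)\,\mathrm du\le\Lambda\,\pdata(z).
\end{equation}
The length controls the relative score error needed to push mass along the path (Lemma~\ref{lem:path}).

\subsection{Noisy readings of a location}\label{sec:location}

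Fix $L>0$. Given $U=u$, each token is an independent copy of $\lfloor Lu\rfloor+B+G$, clipped to $\{0,\dots,\lceil L\rceil\}$. Here $B$ is Bernoulli with mean $Lu-\lfloor Lu\rfloor$, and $G$ is independent of $B$ with $\mathbb P(G=k)=\frac132^{-|k|}$ for $k\in\mathbb Z$. We identify the possible values with $\lceil L\rceil+1$ tokens of the vocabulary.

Every token carries some information about $U$, so all $n$ positions contribute to the drift. This gives the exact dependence on $n$ in Theorem~\ref{thm:sharp}.

\subsection{A random Gray code}\label{sec:gray}

Fix $N\ge1$ and draw $z^0$ uniformly from $[m]^n$. For $0\le v<N$, obtain $z^{v+1}$ from $z^v$ by redrawing position $1+(v\bmod n)$ uniformly. Once this code is fixed, set $Z=z^V$, where $V$ is the random rounding of $NU$ to an adjacent integer with $\E[V\mid U]=NU$.

Consecutive codewords differ in at most one token, while codewords at least $n$ steps apart are independent. The path can thus be exponentially long and still be decoded after noise. This gives Theorem~\ref{thm:fixed}.

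\section{Conclusion}

We determined the worst-case effect of a uniformly small score error on the corrector, up to constants that depend on the noise level. The limit of the corrector is guaranteed to be near its target only if the score is exponentially accurate. An extension of the $\mathcal O(\delta)$ guarantees of \SEPO{} to this limit therefore needs further structure, such as fast mixing or compatible ratios.

Our examples are adversarial, and we do not claim that trained networks make errors of this form. In particular, the results do not conflict with the experiments of \cite{sepo}, which use one corrector step per sampling step. The exact exponent in \eqref{eq:tolerance} for a fixed vocabulary remains open.

\appendix
\section*{\LARGE Appendix}

\paragraph{Roadmap.}
Appendix~\ref{app:notation} sets up the evolution equation of the corrector. Appendix~\ref{app:lemmas} proves three technical lemmas, and the remaining subsections prove the main results in order.

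\section{Additional background details}\label{app:notation}

\paragraph{Notations.}
Unless stated otherwise, inner products and norms are those of $L^2(\pi)$. We write $Y_{-i}$ for $Y$ without its $i$th token. The sequence $Y^{(i)}$ is $Y$ with its $i$th token replaced by an independent draw from $\nu$, and $D_i\varphi=\varphi(Y)-\varphi(Y^{(i)})$. The set of masked positions of $Y$ is $S$, which is empty for uniform noise. In a latent path, $S$ is independent of $U$.

Since $W(b\mid a)\ge p\,\nu(b)$, every function $F\ge0$ satisfies
\begin{equation}\label{eq:dom}
\E[F(Y^{(i)})\mid Z]\le p^{-1}\,\E[F(Y)\mid Z].
\end{equation}

\paragraph{Evolution of the density.}
Write $\hat s(x)_y=s(x)_y\,(1+r(x,y))$, and define
\[
\cE(\varphi,\psi)=\sum_i\E[D_i\varphi\,D_i\psi],\qquad
\cB(w,\varphi)=\sum_i\E\big[w(Y^{(i)})\,r(Y^{(i)},Y)\,D_i\varphi\big].
\]
Terms with $Y^{(i)}=Y$ are zero, and we abbreviate $\cE(\varphi)=\cE(\varphi,\varphi)$.

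If $x$ and $y$ differ only at $i$, the exact backward flux from $x$ to $y$ is
\[
\pi(x)\nu(x_i)s(x)_y=\pi(y)\nu(x_i)=\mathbb P(Y^{(i)}=x,\,Y=y).
\]
This is also the forward flux from $y$ to $x$. The generator $\cL$ of the exact corrector is therefore self-adjoint, with $\langle\varphi,-\cL\psi\rangle=\cE(\varphi,\psi)$. Moreover, the density $g_t=q_t/\pi$ of the learned corrector satisfies
\begin{equation}\label{eq:evol}
\frac{\mathrm d}{\mathrm dt}\langle g_t,\varphi\rangle=-\cE(g_t,\varphi)+\cB(g_t,\varphi)\qquad\text{for all }\varphi .
\end{equation}
Assumption~\ref{asm} implies $|r|\le2\delta$, and it is implied by $|r|\le\delta/2$.

\paragraph{Semigroup and resolvent.}
The operators $P_t=e^{t\cL}$ and $H_t=(I-t\cL)^{-1}=\int_0^\infty e^{-a}P_{at}\,\mathrm da$ are Markov and self-adjoint. For $x\ge0$, both $(1-e^{-x})^2$ and $(x/(1+x))^2$ are at most $x$. By the spectral theorem,
\begin{equation}\label{eq:spectral}
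\|\varphi-P_t\varphi\|^2\le t\,\cE(\varphi),\qquad\|\varphi-H_t\varphi\|^2\le t\,\cE(\varphi).
\end{equation}

\section{Proofs of the results}

\subsection{Technical lemmas}\label{app:lemmas}

\begin{lem}[Poincar\'e inequality]\label{lem:poincare}
For every $\pdata$ and $\varphi$, we have $\Var_\pi\varphi\le C_P\,\cE(\varphi)$, where $C_P=\frac{3p^{-n}}{n(1-p)}$.
\end{lem}

\begin{proof}
Condition on $Z=z$. Let $\mu$ be the resulting product law of $Y$, and let $\cE_z$ be the form $\cE$ computed under this conditioning. Let $\varphi=\sum_{A\subseteq[n]}\varphi_A$ be the orthogonal Hoeffding decomposition in $L^2(\mu)$. Then
\begin{equation}\label{eq:ES}
\Var_\mu\varphi\le\sum_A|A|\,\|\varphi_A\|_\mu^2=\sum_i\E_\mu\Var_\mu(\varphi\mid Y_{-i})\le\cE_z(\varphi).
\end{equation}
The last step holds because $\varphi(Y)$ and $\varphi(Y^{(i)})$ are independent given $Y_{-i}$.

The density of $\nu^{\otimes n}$ with respect to $\mu$ is $\prod_i(1+\zeta_i(y_i))$, where $\zeta_i$ is centered and $0\le1+\zeta_i\le1/p$. Hence $\|\zeta_i\|_\mu^2\le\omega:=(1-p)/p$. By Cauchy--Schwarz and \eqref{eq:ES},
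\[
(\E_{\nu^{\otimes n}}\varphi-\E_\mu\varphi)^2
=\Big(\sum_{A\ne\emptyset}\Big\langle\prod_{i\in A}\zeta_i,\varphi_A\Big\rangle_\mu\Big)^2
\le\cE_z(\varphi)\sum_{j=1}^n\binom nj\frac{\omega^j}j .
\]
Since $\frac1j\binom nj\le\frac2{n+1}\binom{n+1}{j+1}$, the last sum is at most $\frac{2(1+\omega)^{n+1}}{(n+1)\omega}\le\frac{2p^{-n}}{n(1-p)}$. Averaging over $z$ gives
\[
\Var_\pi\varphi\le\E\big(\varphi(Y)-\E_{\nu^{\otimes n}}\varphi\big)^2\le\Big(1+\frac{2p^{-n}}{n(1-p)}\Big)\cE(\varphi).
\]
We conclude with $p^{-n}=(1+\omega)^n\ge n(1-p)$.
\end{proof}

The next lemma compares $g_t$ with its first-order approximation. Define the \emph{linear response} $\ell_t$ by $\ell_0=0$ and $\frac{\mathrm d}{\mathrm dt}\langle\ell_t,\varphi\rangle=-\cE(\ell_t,\varphi)+\cB(1,\varphi)$.

\begin{lem}[Linear response]\label{lem:response}
Let $|r|\le\eta$, $\tau\in[0,\infty]$ and $\alpha=\eta\sqrt{(n/p)\min\{\tau,C_P\}}$. If $\alpha\le1/2$, then
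\[
\|g_\tau-1\|\le2\alpha\qquad\text{and}\qquad\|g_\tau-1-\ell_\tau\|\le2\alpha^2 .
\]
\end{lem}

\begin{proof}
Cauchy--Schwarz and \eqref{eq:dom} give $|\cB(w,\varphi)|\le\eta\sqrt{n/p}\,\|w\|\sqrt{\cE(\varphi)}$. Suppose that $h_0=0$ and that $\frac{\mathrm d}{\mathrm dt}\langle h_t,\varphi\rangle=-\cE(h_t,\varphi)+\cB(w_t,\varphi)$ for all $\varphi$. Taking $\varphi=1$ shows that $h_t$ has mean zero. By Lemma~\ref{lem:poincare},
\[
\frac{\mathrm d}{\mathrm dt}\|h_t\|^2=-2\cE(h_t)+2\cB(w_t,h_t)
\le-\cE(h_t)+\frac{\eta^2n}p\|w_t\|^2
\le-\frac{\|h_t\|^2}{C_P}+\frac{\eta^2n}p\|w_t\|^2 .
\]
As $C_P(1-e^{-t/C_P})\le\min\{t,C_P\}$, integration yields $\sup_{t\le\tau}\|h_t\|\le\alpha\sup_{t\le\tau}\|w_t\|$.

First take $h=g-1$ and $w=g$. The finite quantity $K=\sup_{t\le\tau}\|g_t-1\|$ satisfies $K\le\alpha(1+K)$, so $K\le2\alpha$. Taking $h=g-1-\ell$ and $w=g-1$ then gives the second bound. The case $\tau=\infty$ follows by passing to the limit.
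\end{proof}

We now explain how to build score errors. Call a function $b_i$ \emph{$i$-centered} if $\E[b_i(Y)\mid S,Y_{-i}]=0$. Suppose that $b=\sum_ib_i$, with each $b_i$ being $i$-centered, and let $g>0$. For $x,y$ that differ at position $i$, set $r(x,y)=b_i(y)/g(x)$. Since $\E[b_i(Y)\varphi(Y^{(i)})]=0$, this choice gives
\begin{equation}\label{eq:force}
\cB(g,\varphi)=\sum_i\E[b_i(Y)D_i\varphi]=\langle b,\varphi\rangle .
\end{equation}
For masked noise, the score $s(1+r)$ is normalized. Indeed, the total unmasking rate at position $i$ of $x$ changes by a multiple of $\sum_y\pi(y)b_i(y)$, where $y$ ranges over the ways to unmask that position. This sum vanishes because $b_i$ is $i$-centered.

\begin{lem}[Latent paths]\label{lem:path}
Let $\pdata$ be a latent path of length $\Lambda$.
\begin{enumerate}[label=(\alph*)]
\item Let $|\beta(u,S)|\le1$, with $\int_0^1\beta(u,S)\,\mathrm du=0$ for every $S$. Then $\E[\beta(U,S)\mid Y]=\sum_ib_i$, where $b_i$ is $i$-centered and $|b_i|\le\Lambda/2$.
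\item Let $|b|\le1$ and $\E[b(Y)\mid S]=0$. Then $b=\sum_ib_i$, where $b_i$ is $i$-centered and $|b_i|\le2+\Lambda/2$.
\item For every $\varphi$, we have $\Var_\pi\varphi\le(1+n\Lambda^2)\,\cE(\varphi)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\mu_u=\bigotimes_i\mu_{u,i}$ be the law of $Y$ given $U=u$. Put
\[
d_{u,i}(y)=\partial_u\mu_{u,i}(y_i)\prod_{j\ne i}\mu_{u,j}(y_j),
\]
so that $\partial_u\mu_u=\sum_id_{u,i}$. The function $d_{u,i}$ vanishes when $y_i=\mask$, and its sum over $y_i\in[m]$ is zero. Applying the nonnegative kernel $W^{\otimes n}$ to \eqref{eq:length} gives
\begin{equation}\label{eq:noisedlength}
\int_0^1|d_{u,i}(y)|\,\mathrm du\le\Lambda\,\pi(y).
\end{equation}

(a) The primitive $\bar\beta(u,S)=\int_0^u\beta(u',S)\,\mathrm du'$ vanishes at $u=0$ and $u=1$, so $|\bar\beta|\le1/2$. Integration by parts gives
\[
\pi(y)\,\E[\beta(U,S)\mid Y=y]=\int_0^1\beta(u,S(y))\mu_u(y)\,\mathrm du=\sum_i\Big(-\int_0^1\bar\beta(u,S(y))\,d_{u,i}(y)\,\mathrm du\Big).
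\]
Define $\pi(y)b_i(y)$ as the $i$th term. Changing $y_i$ within $[m]$ does not change $S(y)$, so $b_i$ is $i$-centered. The bound follows from \eqref{eq:noisedlength}.

(b) Let $\beta(U,S)=\E[b\mid U,S]$. Since $U$ and $S$ are independent, $\beta$ satisfies the hypothesis of (a). Consider the martingale differences
\[
\Delta_i=\E[b\mid U,S,Y_1,\dots,Y_i]-\E[b\mid U,S,Y_1,\dots,Y_{i-1}].
\]
The tokens are independent given $(U,S)$, so $\E[\Delta_i\mid U,S,Y_{-i}]=0$. Hence $\E[\Delta_i\mid Y]$ is $i$-centered, and it is bounded by $2$. Finally, $b=\E[\beta(U,S)\mid Y]+\sum_i\E[\Delta_i\mid Y]$, and (a) handles the first term.

(c) The argument for \eqref{eq:ES}, applied to $\mu_u$, gives $\E\Var(\varphi\mid U)\le\cE(\varphi)$. Since $d_{u,i}$ sums to zero over $y_i$, in $\sum_yd_{u,i}(y)\varphi(y)$ we may subtract from $\varphi$ its $\nu$-average over position $i$. By \eqref{eq:noisedlength},
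\[
\int_0^1|\partial_u\E_{\mu_u}\varphi|\,\mathrm du\le\Lambda\sum_i\E|D_i\varphi|\le\Lambda\sqrt{n\,\cE(\varphi)}.
\]
Thus $\Var\,\E[\varphi\mid U]\le n\Lambda^2\cE(\varphi)$, and we add the two contributions.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Set $t_0=\min\{\tau,p^{-n}/n\}$. Then $t_0\ge1-p$ and $\sqrt{nt_0}=\min\{\sqrt{n\tau},p^{-n/2}\}$. With $\eta=2\delta$, the parameter of Lemma~\ref{lem:response} satisfies
\begin{equation}\label{eq:alpha}
\alpha\le\frac{2\sqrt3}{\sqrt{p(1-p)}}\;\delta\sqrt{nt_0}.
\end{equation}

\paragraph{Upper bound.}
If $\alpha\le1/2$, then $\TV(q_\tau,\pi)\le\frac12\|g_\tau-1\|\le\alpha$. Otherwise $\TV(q_\tau,\pi)\le1\le2\alpha$. Part (i) follows from \eqref{eq:alpha} and $4\sqrt3<7$.

\paragraph{Length of the path.}
For part (ii), take the example of Section~\ref{sec:location} with
\[
L=\frac{200}{1-p}\sqrt{t_0/n}.
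\]
The probabilities that $j+G$ and $j+1+G$ assign to any integer differ by a factor of exactly $2$. The absolute value of their difference thus equals their minimum. It follows that $|\partial_u\gamma_{u,i}|\le L\gamma_{u,i}$ before clipping, and clipping preserves this inequality. So \eqref{eq:length} holds with $\Lambda=L$.

\paragraph{Estimating the latent variable.}
We construct $\hat u:\cX\to[0,1]$ with
\begin{equation}\label{eq:decoder}
\E(\hat u(Y)-U)^2<\frac1{200},\qquad\cE(\hat u)<\frac1{pt_0}.
\end{equation}
Clipping is $1$-Lipschitz and $\Var\,G=4$, so a token has variance at most $5$ given $U$. For $Lu\in(j,j+1)$, the conditional mean $\bar z(u)$ of a token has slope
\[
L\,\mathbb P(0\le j+G\le\lceil L\rceil-1)\ge L\,\mathbb P(G=0)=L/3 .
\]

Consider masked noise first. The number $k$ of visible tokens is $\mathrm{Bin}(n,1-p)$, so
\[
\E[k^{-1};k\ge1]\le2\,\E[(k+1)^{-1}]\le\frac2{n(1-p)}.
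\]
If $k=0$, set $\hat u=1/2$. Otherwise, project the average of the visible tokens onto the range of $\bar z$, and apply $\bar z^{-1}$. This is a $(3/L)$-Lipschitz function of the average. Therefore
\[
\E(\hat u-U)^2\le\frac{90}{n(1-p)L^2}+p^n\le\frac{90}{40000}+\frac1{1000}<\frac1{200}.
\]
When $k\ge2$, masking one visible token changes the average by $1/k$ times the difference between that token and the average of the others. This change has second moment at most $10/k^2$, and there are $k$ visible tokens. Also $\mathbb P(k=1)=n(1-p)p^{n-1}\le(1-p)/(pt_0)$. Hence
\[
\cE(\hat u)\le\frac{180}{n(1-p)L^2}+\frac{1-p}{pt_0}=\frac{(1-p)(1+0.0045\,p)}{pt_0}<\frac1{pt_0}.
\]

For uniform noise, use the same estimator and treat all tokens outside $\{0,\dots,\lceil L\rceil\}$ as masked. Couple the two noises by replacing the same positions. The values of $\hat u(Y)$ and $\hat u(Y^{(i)})$ then agree with those of the masked case, unless a replacement falls in $\{0,\dots,\lceil L\rceil\}$. The probability of that event tends to zero as $m\to\infty$. So \eqref{eq:decoder} holds for all large $m$.

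\paragraph{Choice of the score.}
Let $f=\E[2U-1\mid Y]$, so that $|f|\le1$. By Lemma~\ref{lem:path}(a), $f=\sum_if_i$, where $f_i$ is $i$-centered and $|f_i|\le L/2$. Set $r(x,y)=(\delta/L)f_i(y)$. Then $|r|\le\delta/2$, so the score is $\delta$-accurate. It is normalized for masked noise. By \eqref{eq:force} with $g=1$, we have $\cB(1,\varphi)=(\delta/L)\langle f,\varphi\rangle$, and so
\[
\ell_\tau=\frac\delta L\int_0^\tau P_tf\,\mathrm dt,\qquad
\langle\ell_\tau,f\rangle=\frac\delta L\int_0^\tau\|P_{t/2}f\|^2\,\mathrm dt .
\]

\paragraph{Size of the linear response.}
Let $\varphi=2\hat u-1$. Then $\|\varphi\|\le1$ and $\cE(\varphi)\le4/(pt_0)$. By \eqref{eq:decoder} and Cauchy--Schwarz,
\[
\langle f,\varphi\rangle=\E[(2U-1)\varphi(Y)]\ge\frac13-\frac2{\sqrt{600}}\ge\frac14 .
\]
For $t\le pt_0/128$, inequality \eqref{eq:spectral} gives $\|\varphi-P_{t/2}\varphi\|\le1/8$. For such $t$, we obtain $\|P_{t/2}f\|\ge\langle f,P_{t/2}\varphi\rangle\ge1/8$. Since $pt_0/128\le\tau$,
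\begin{equation}\label{eq:linear}
\langle\ell_\tau,f\rangle\ge\frac\delta L\cdot\frac{pt_0}{2^{13}}=c_1\,\delta\sqrt{nt_0},\qquad c_1=\frac{p(1-p)}{200\cdot2^{13}}.
\end{equation}

\paragraph{Conclusion.}
Let $a=\delta\sqrt{nt_0}$. If $\alpha\le1/2$, then Lemma~\ref{lem:response}, \eqref{eq:alpha} and \eqref{eq:linear} give
\[
2\,\TV(q_\tau,\pi)\ge\langle g_\tau-1,f\rangle\ge c_1a-\frac{24\,a^2}{p(1-p)}.
\]
Set $a_0=c_1p(1-p)/48$. For $a\le a_0$, we have $\alpha\le1/2$ and $\TV(q_\tau,\pi)\ge c_1a/4$. For $a>a_0$, run the construction with $\delta a_0/a$ in place of $\delta$. The score is still $\delta$-accurate, and $\TV(q_\tau,\pi)\ge c_1a_0/4$. This proves (ii) with $c_p=c_1a_0/4$. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

A first-order argument cannot reach a distance close to $1$. We instead choose the stationary law first, and then find a score for which it is exactly stationary.

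\paragraph{The exponent.}
The function $W(b\mid\cdot)$ is not constant for $b\in[m]$. Strict Jensen therefore gives $E_0(1)>0$, so $\kappa>0$. Since $W(b\mid a)\ge p\nu(b)$, we have $e^{-E_0(\rho)}\ge p$, and so $\kappa\le\frac12\log(1/p)$.

For masked noise, $e^{-E_0(\rho)}=p+(1-p)m^{-\rho}$. For uniform noise, bounding $W(a\mid a)$ by $1$ gives
\[
e^{-E_0(\rho)}\le\big(p^{1/(1+\rho)}+m^{-\rho/(1+\rho)}\big)^{1+\rho}.
\]
In both cases $E_0(\rho)\to\log(1/p)$ as $m\to\infty$, for each $\rho>0$. As $\rho$ can be arbitrarily small, $\kappa\to\frac12\log(1/p)$.

\paragraph{Parameters.}
Set
\[
\lambda=\frac\varepsilon6,\qquad N=\Big\lceil\frac{48n^3}{\lambda^8p\,\delta}\Big\rceil,\qquad t=\frac{\lambda^6pN^2}{8n^3}.
\]
If $C\ge96/(\lambda^8p)$, the hypothesis on $\delta$ gives $N\le e^{\kappa n}$.

Take the code of Section~\ref{sec:gray}, and let $I_v(z)=\mathbf 1\{z=z^v\}+\mathbf 1\{z=z^{v+1}\}$. On the interval $u\in[v/N,(v+1)/N]$ at most one token is random, so the tokens are independent given $U$. This interval contributes at most $I_v(z)$ to the left side of \eqref{eq:length}, and exactly $I_v(z)/(2N)$ to $\pdata(z)$. Every realization of the code is thus a latent path of length $\Lambda=2N$.

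\paragraph{Choice of the code.}
Let $\rho\in(0,1]$ attain $\kappa$, and let $\hat V$ maximize $W^{\otimes n}(Y\mid z^v)$ over $v$. We have
\[
\mathbf 1\{|\hat V-V|\ge n\}\le\Bigg(\sum_{v:\,|v-V|\ge n}\Big(\frac{W^{\otimes n}(Y\mid z^v)}{W^{\otimes n}(Y\mid z^V)}\Big)^{\frac1{1+\rho}}\Bigg)^{\rho}.
\]
Any $n$ consecutive steps of the code redraw all positions. Given $(V,z^V,Y)$, each $z^v$ in the sum is therefore uniform on $[m]^n$. The sum has at most $N$ terms. Apply Jensen's inequality conditionally, and then average over the uniform $z^V$ and over $Y$. On average over the code,
\[
\mathbb P(|\hat V-V|\ge n)\le N^\rho\sum_y\Big(m^{-n}\sum_zW^{\otimes n}(y\mid z)^{\frac1{1+\rho}}\Big)^{1+\rho}=N^\rho e^{-nE_0(\rho)}\le N^{-2}.
\]
Fix a code for which this probability is at most $N^{-2}$, and put $\hat u=\hat V/N$. When $|\hat V-V|<n$, we have $|\hat u-U|\le n/N$. Hence
\[
\sigma^2:=\E(\hat u(Y)-U)^2\le2n^2/N^2\le\lambda^6 .
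\]
By \eqref{eq:dom}, $\E(\hat u(Y^{(i)})-U)^2\le\sigma^2/p$. It follows that
\begin{equation}\label{eq:grayenergy}
\cE(\hat u)\le2n(1+1/p)\sigma^2\le\frac{8n^3}{pN^2}=\frac{\lambda^6}t .
\end{equation}

\paragraph{Choice of the stationary law and of the score.}
Consider the probability density $w(u)=\lambda+\frac{1-\lambda}\lambda\mathbf 1\{u\ge1-\lambda\}$ on $[0,1]$, and set
\[
f=\E[w(U)\mid Y],\qquad g=H_tf .
\]
The functions $w$, $f$ and $g$ all take values in $[\lambda,1/\lambda]$, and $\E[f\mid S]=1$.

The operator $\cL$ maps functions of $S$ to functions of $S$. This is trivial for uniform noise. For masked noise, it holds because each position is masked at rate $1$ and unmasked at total rate $(1-p)/p$. Being self-adjoint, $\cL$ then commutes with $\E[\,\cdot\mid S]$. Thus $\E[g\mid S]=1$, and $g\pi$ is a probability law.

Apply Lemma~\ref{lem:path}(b) to $\lambda(f-g)$ and rescale. This gives $(f-g)/t=\sum_ib_i$, where $b_i$ is $i$-centered and $|b_i|\le(2+N)/(\lambda t)$. Set $r(x,y)=b_i(y)/g(x)$. Then
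\[
|r|\le\frac{3N}{\lambda^2t}=\frac{24n^3}{\lambda^8pN}\le\frac\delta2 .
\]
The score is therefore $\delta$-accurate, and it is normalized for masked noise. By \eqref{eq:force} and the identity $f-g=-t\cL g$,
\[
\cB(g,\varphi)=\langle f-g,\varphi\rangle/t=\cE(g,\varphi)\qquad\text{for all }\varphi .
\]
So $g$ is a stationary solution of \eqref{eq:evol}, and $q_\infty=g\pi$.

\paragraph{The reward.}
Let $\psi$ equal $0$ on $[0,1-2\lambda]$, equal $1$ on $[1-\lambda,1]$, and be linear in between. It is $(1/\lambda)$-Lipschitz. Set $R=\psi\circ\hat u$. Then
\[
\E_\pi R\le2\lambda+\sigma/\lambda\le3\lambda,\qquad
\langle f,R\rangle=\E[w(U)R(Y)]\ge\E[w(U)\psi(U)]-\sigma/\lambda^2\ge1-2\lambda .
\]
By \eqref{eq:spectral} and \eqref{eq:grayenergy}, $\|R-H_tR\|\le\sqrt{t\,\cE(\hat u)}/\lambda\le\lambda^2$. Since $\|f\|\le1/\lambda$,
\[
\E_{q_\infty}R=\langle f,H_tR\rangle\ge1-3\lambda .
\]

\paragraph{Time needed to approach the limit.}
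Let $h_\tau=q_\tau/q_\infty$ and $\chi_\tau=\Var_{q_\infty}h_\tau$, so that $\chi_0\le1/\lambda$. Write $\hat Q(x,y)$ for the rates \eqref{eq:rates}. The variance identity for a Markov chain, which does not require reversibility, gives
\[
\frac{\mathrm d\chi_\tau}{\mathrm d\tau}=-\sum_{x\ne y}q_\infty(x)\hat Q(x,y)\big(h_\tau(y)-h_\tau(x)\big)^2\le-\lambda\,\cE(h_\tau).
\]
The inequality keeps only the forward rates and uses $g\ge\lambda$. By $g\le1/\lambda$ and Lemma~\ref{lem:path}(c), we also have $\chi_\tau\le\lambda^{-1}\Var_\pi h_\tau\le\lambda^{-1}(1+4nN^2)\cE(h_\tau)$. Hence
\[
\chi_\tau\le\lambda^{-1}\exp\Big(-\frac{\lambda^2\tau}{1+4nN^2}\Big).
\]
As $N\le96n^3/(\lambda^8p\delta)$, we obtain $\TV(q_\tau,q_\infty)\le\lambda$ for all $\tau\ge Cn^7/\delta^2$, once $C(p,\varepsilon)$ is large enough. For these times, $\E_{q_\tau}R\ge1-4\lambda\ge1-\varepsilon$.

\paragraph{Exact denoising.}
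Let $Y'$ be a second, conditionally independent noising of $Z$, and set $R'(z)=\E[R(Y')\mid Z=z]$. Denoising $\pi$ returns $\pdata$, and $\E_{\pdata}R'=\E_\pi R\le3\lambda$. Denoising $q_\infty$ gives the expected reward
\[
\E[g(Y)R(Y')]\ge\E[g(Y)R(Y)]-\lambda^{-2}\,\E|\hat u(Y)-\hat u(Y')|\ge1-3\lambda-2\sigma/\lambda^2\ge1-5\lambda .
\]
Replacing $q_\infty$ by $q_\tau$ loses at most $\lambda$, which leaves $1-6\lambda=1-\varepsilon$. \qed

\subsection{Proof of Corollary~\ref{cor:grad}}

\paragraph{Upper bound.}
The stationary law of a finite irreducible chain is a smooth function of its rates, so $J^c$ is differentiable. Moreover $J^c(\theta_0)=J(\theta_0)$. Let $v$ be a unit vector. At $\theta=\theta_0+hv$, the score $\hat s_\theta$ is $(h\delta+o(h))$-accurate for $p_\theta$ as $h\downarrow0$. Theorem~\ref{thm:sharp}(i) gives
\[
|J^c(\theta)-J(\theta)|\le2R_{\max}\TV(q_\infty^\theta,\pi_\theta)\le\frac{14R_{\max}\,p^{-n/2}}{\sqrt{p(1-p)}}\,\big(h\delta+o(h)\big).
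\]
Divide by $h$, let $h\downarrow0$, and take the supremum over $v$.

\paragraph{Lower bound.}
Take $\pdata$, $f$ and $r$ from Appendix~\ref{app:sharp} with $\tau=\infty$, before the final rescaling of $\delta$. Set $R=f$ and $\xi_\theta=\log(1+r\sin\theta)$. Since $|r|\le\delta/2\le1/2$, both $|\xi_\theta|$ and $|\partial_\theta\xi_\theta|$ are at most $\delta$. The data law is constant, so $J'(0)=0$.

The linear response at parameter $\theta$ is $\ell_\infty\sin\theta$. For small $\theta$, Lemma~\ref{lem:response} gives
\[
J^c(\theta)=J^c(0)+\langle\ell_\infty,f\rangle\sin\theta+\mathcal O(\theta^2).
\]
By \eqref{eq:linear}, $(J^c)'(0)\ge c_1\delta p^{-n/2}\ge c_p\,\delta p^{-n/2}$. \qed

\end{document}
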